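# THE PROXIMAL POINT ALGORITHM WITHOUT THE RANGE CONDITION: Δ-CONVERGENCE IN DIMENSION TWO AND A COUNTEREXAMPLE IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khatibzadeh and Ranjbar proved $\Delta$-convergence of the proximal point algorithm in Hadamard spaces for monotone operators that have a zero and satisfy the range condition. We study what remains true when the range condition is replaced by the mere existence of the iterates. If the space has dimension at most two, the operator has a zero and $\sum\lambda_n^2=\infty$, we show that the iterates still $\Delta$-converge. Their $\Delta$-limit need not be a zero, even for a maximal monotone operator. The dimension bound is sharp. In a three-dimensional Hadamard space, we construct a maximal monotone operator with a zero and a well-defined proximal sequence with $\lambda_n=1$ whose $\Delta$-cluster points fill a nondegenerate segment containing no zero.

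2020 *Mathematics subject classification*: primary 47H05; secondary 47J25, 53C23.

*Keywords and phrases*: Hadamard space, maximal monotone operator, proximal point algorithm, range condition, $\Delta$-convergence, geometric dimension.

## 1. Introduction

In a Hilbert space, the proximal point algorithm for a monotone operator with a zero converges weakly whenever its iterates exist and its step sizes satisfy $\sum\lambda_n^2=\infty$. Indeed, the iterates do not change when the operator is replaced by a maximal monotone extension. The resolvents of the extension are defined everywhere by Minty's theorem [18], and the theorems of Rockafellar [20] and Brézis and Lions [5] give weak convergence to one of its zeros. Güler [13] showed that the convergence need not be strong.

Khatibzadeh and Ranjbar [14] carried the algorithm over to Hadamard spaces by means of the dual space of [1]. They introduced the *range condition*, that all resolvents are defined everywhere, to ensure that the iterates exist. Under this condition they proved $\Delta$-convergence to a zero, provided that there is one and that $\inf\lambda_n>0$ [14, Theorem 4.3]. Leuştean, Nicolae and Sipoş [16] weakened the last assumption to $\sum\lambda_n^2=\infty$, again for mappings defined everywhere. Whether maximality implies the range condition was left open in [14]. Chaipunya [7] recently showed that it does not: on a tripod, there is a maximal monotone operator for which the algorithm cannot be started at the branch point.

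This leaves open whether the range condition does anything beyond producing the iterates. Suppose that a maximal monotone operator has a zero and that the algorithm can be run forever, with $\sum\lambda_n^2=\infty$. We show that the outcome depends on the dimension of the space.

1. In an $\mathbb R$-tree, the iterates converge strongly to a zero (Corollary 3.5).
2. In dimension two, they always $\Delta$-converge (Theorem 3.4), but possibly to a point that is not a zero (Theorem 4.3).
3. In dimension three, they may fail to $\Delta$-converge, and none of their $\Delta$-cluster points need be a zero (Theorem 5.4).

Thus maximality and existence of the iterates cannot replace the range condition in [14, Theorem 4.3]. No fixed choice of step sizes with $\sum\lambda_n=\infty$ repairs this. It is also not enough that the resolvents of a monotone operator be defined on the closure of its domain for all small orders, as in the theory of Crandall and Liggett [8]. The spaces in our examples are not locally compact, and Corollary 3.5 shows that they cannot be.

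Section 2 fixes the notation and lists the results that we quote. Section 3 proves convergence in dimension at most two by a homological argument. In Section 4, we realize certain polygonal paths as trajectories of the algorithm and give the two-dimensional example. Section 5 contains the three-dimensional example.

## 2. Preliminaries

Throughout, $(X,d)$ is a Hadamard space, that is, a complete geodesic space in which
$$d^2((1-t)x\oplus ty,w)\le(1-t)d^2(x,w)+td^2(y,w)-t(1-t)d^2(x,y).\tag{2.1}$$
Here $(1-t)x\oplus ty$ is the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$. We use the standard facts on these spaces in [6], including convexity of the metric and the inequality
$$d^2(x,w)\ge d^2(x,z)+d^2(z,w)-2d(x,z)d(z,w)\cos\angle_z(x,w).\tag{2.2}$$
We also use Reshetnyak's theorem [6, Chapter II.11]: gluing a family of CAT(0) spaces along isometric copies of one complete convex subset gives a CAT(0) space. For $a\in X$ and $S\subset X$, put $\operatorname{cone}(a,S)=\bigcup_{x\in S}[a,x]$. This set contracts to $a$ along geodesics.

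The *asymptotic radius* of a bounded sequence $(x_n)$ is the infimum of the function $x\mapsto\limsup_n d(x,x_n)$. It is attained at a unique point, the *asymptotic center*. The sequence *$\Delta$-converges* to $x$ if every subsequence has asymptotic center $x$. A *$\Delta$-cluster point* is the $\Delta$-limit of a subsequence.

The quasilinearization of Berg and Nikolaev [3] is
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$
It is symmetric, it respects the rule $\overrightarrow{ab}=\overrightarrow{ac}+\overrightarrow{cb}$, and its absolute value is at most $d(a,b)d(x,y)$. The dual space $X^*$ of [1] consists of the symbols $x^*=[t\overrightarrow{ab}]$, where $t\in\mathbb R$. They act by $\langle x^*,\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$, and symbols with the same action are identified. We write $\|x^*\|=|t|d(a,b)$ and $\mathbf 0=[\overrightarrow{aa}]$.

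An operator $A:X\to2^{X^*}$, with domain $\mathbb D(A)$ and graph $\operatorname{gra}(A)$, is *monotone* if
$$\langle z^*,\overrightarrow{zw}\rangle+\langle w^*,\overrightarrow{wz}\rangle\le0\qquad\text{for all }(z,z^*),(w,w^*)\in\operatorname{gra}(A).\tag{2.3}$$
By Zorn's lemma, it then has a maximal monotone extension. Its resolvent of order $\lambda>0$ is
$$J_\lambda x=J^A_\lambda x=\{z:[\lambda^{-1}\overrightarrow{zx}]\in Az\}.$$
This set has at most one point, and $J_\lambda$ is nonexpansive where it is defined [14, Theorem 3.9]. The *range condition* requires $J_\lambda$ to be defined on all of $X$ for every $\lambda>0$.

We call $(x_n)_{n\ge0}$ a *proximal sequence* of $A$ with step sizes $\lambda_n>0$ if $x_n=J_{\lambda_n}x_{n-1}$, that is,
$$x_n^*:=[\lambda_n^{-1}\overrightarrow{x_nx_{n-1}}]\in Ax_n\qquad(n\ge1).$$
Such a sequence is determined by $x_0$ and $(\lambda_n)$. It is also a proximal sequence of every monotone extension of $A$.

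**Theorem 2.1** ([1]; [14, Theorem 5.2]). *Let $f:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Then the subdifferential*
$$\partial f(z)=\{z^*\in X^*:f(w)\ge f(z)+\langle z^*,\overrightarrow{zw}\rangle\text{ for all }w\in X\}$$
*is monotone and satisfies the range condition.*

The *dimension* $\dim X$ is the supremum of the covering dimensions of the compact subsets of $X$. It coincides with Kleiner's geometric dimension [15]. Homology below is singular, with integer coefficients.

**Theorem 2.2** [15, Theorem A]. *If $k>\dim X$, then $H_k(U,V)=0$ for all open sets $V\subset U\subset X$.*

## 3. Convergence in dimension at most two

The following estimates need neither the range condition nor a bound on the dimension.

**Lemma 3.1.** *Let $A$ be monotone, let $p\in A^{-1}(\mathbf0)$ and let $(x_n)$ be a proximal sequence of $A$.*

(i) *The sequence $(d(x_n,p))$ is nonincreasing and $\sum d^2(x_n,x_{n-1})<\infty$.*

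(ii) *If $\sum\lambda_n^2=\infty$, then $\|x_n^*\|\to0$ and*
$$\limsup_{m\to\infty}\big(d(x_n,x_m)-d(x_j,x_m)\big)\le0\qquad\text{whenever }j\le n.\tag{3.1}$$

PROOF. For $(w,w^*)\in\operatorname{gra}(A)$, inequality (2.3) gives
$$d^2(x_n,w)+d^2(x_n,x_{n-1})\le d^2(x_{n-1},w)+2\lambda_n\|w^*\|d(x_n,w).\tag{3.2}$$
Taking $(w,w^*)=(p,\mathbf0)$ proves (i).

For two consecutive iterates, (2.3) gives $\lambda_{n+1}^{-1}d^2(x_{n+1},x_n)\le\|x_n^*\|d(x_{n+1},x_n)$. Hence $(\|x_n^*\|)$ is nonincreasing. Since $\sum\lambda_n^2\|x_n^*\|^2<\infty$ by (i), its limit is zero. Now take $(w,w^*)=(x_m,x_m^*)$ in (3.2) and let $m\to\infty$. This proves (3.1) for $j=n-1$, and the general case follows by addition. □

The dimension enters through the next lemma. It is a form of the familiar fact that cycles of top dimension have well-behaved supports; compare [4, 15].

**Lemma 3.2.** *Let $\dim X\le2$ and let $\omega$ be a $1$-cycle in an open set $W\subset X$. If $\omega$ bounds in $X\setminus\{y\}$ for every $y\notin W$, then $\omega$ bounds in $W$.*

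PROOF. Since $X$ is contractible, Theorem 2.2 gives $H_2(V)\cong H_3(X,V)=0$ for every open set $V$. By the Mayer–Vietoris sequence, $H_1(U\cap V)\to H_1(U)\oplus H_1(V)$ is injective for all open $U,V$. Therefore a $1$-cycle that bounds in each of finitely many open sets bounds in their intersection.

Let $K$ be a compact set in which $\omega$ bounds. Singular chains are carried by compact sets. Thus each $y\in K\setminus W$ is the center of an open ball $B$ such that $\omega$ bounds in $X\setminus\overline B$. Cover $K\setminus W$ by finitely many such balls $B_i$. Then $\omega$ bounds in $W\cup\bigcup_iB_i$ and in every $X\setminus\overline{B_i}$. The intersection of these open sets lies in $W$. □

**Proposition 3.3.** *Let $\dim X\le2$ and let $\gamma:[0,\infty)\to X$ be bounded and continuous. Let $p\in X$ and $s>0$ satisfy $s<d(p,\gamma(t))$ for all $t$. Denote by $g(t)$ the point of $[p,\gamma(t)]$ at distance $s$ from $p$. Suppose that there is no sequence $t_i\to\infty$ for which $(g(t_i))$ converges. Then, for every bounded set $Z\subset X$, there is $T>0$ such that*
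$$g([0,T])\cap\operatorname{cone}(a_1,\gamma([0,T]))\cap\operatorname{cone}(a_2,\gamma([0,T]))\ne\emptyset\qquad\text{for all }a_1,a_2\in Z.$$

PROOF. The map $g$ is continuous. By the hypothesis, the sets $g([T,\infty))$ are closed, and they miss any given compact set when $T$ is large.

Let $\omega_T$ be the loop formed by $[p,\gamma(0)]$, $\gamma|_{[0,T]}$ and $[\gamma(T),p]$. Let $E$ be the set of points $y\in g([0,\infty))$ such that, for all large $T$, the loop $\omega_T$ lies in $X\setminus\{y\}$ and does not bound there. We claim that $E$ is not contained in any set $F_0=g([0,T_0])$.

Choose $T>T_0$ so that $F_1=g([T,\infty))$ is disjoint from $F_0$. Define $\Phi:X\to\mathbb R^2$ by
$$\Phi(x)=\big(d(p,x)-s,\ d(x,F_0)-d(x,F_1)\big).$$
Along $\omega_T$, the first coordinate vanishes exactly twice, at $g(0)$ and $g(T)$, and it changes sign each time. The second coordinate is negative at $g(0)$ and positive at $g(T)$. Thus $\Phi\circ\omega_T$ has winding number $\pm1$ about the origin, so $\omega_T$ does not bound in $\{\Phi\ne0\}$. By Lemma 3.2, there is a point $y$ with $\Phi(y)=0$ such that $\omega_T$ does not bound in $X\setminus\{y\}$.

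The loop $\omega_T$ bounds in $\operatorname{cone}(p,\gamma([0,T]))$, so this set contains $y$. As $d(p,y)=s$, we get $y\in g([0,T])$. The point $y$ is equidistant from the disjoint closed sets $F_0$ and $F_1$, so it belongs to neither. For $T'>T$, the set $\operatorname{cone}(p,\gamma([T,T']))$ therefore misses $y$, and $\omega_{T'}$ is homotopic to $\omega_T$ in $X\setminus\{y\}$. Hence $y\in E\setminus F_0$, which proves the claim.

It follows that $E$ contains a sequence without convergent subsequences. Since $X$ is complete, $E$ contains an infinite $\varepsilon$-separated set for some $\varepsilon>0$.

For $a\in Z$ and $t\ge0$, the triangle $\operatorname{cone}(a,[p,\gamma(t)])$ is the image of $[0,1]^2$ under
$$(\alpha,\beta)\mapsto(1-\alpha)a\oplus\alpha\big((1-\beta)p\oplus\beta\gamma(t)\big).$$
These maps have a common Lipschitz constant. So there is an integer $\nu$, independent of $a$ and $t$, that bounds the size of every $\varepsilon$-separated subset of such a triangle.

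Take $4\nu+1$ points of $E$ that are $\varepsilon$-separated. Choose $T$ so large that each of them lies in $g([0,T])$ and has the property defining $E$ for this $T$. Given $a_1,a_2\in Z$, one of these points, say $y$, lies in none of the four triangles $\operatorname{cone}(a_i,[p,\gamma(0)])$ and $\operatorname{cone}(a_i,[p,\gamma(T)])$. For each $i$, the loop $\omega_T$ bounds in the union of $\operatorname{cone}(a_i,\gamma([0,T]))$ and the two triangles with vertex $a_i$. Hence $y\in\operatorname{cone}(a_i,\gamma([0,T]))$ for $i=1,2$. □

**Theorem 3.4.** *Let $X$ be a Hadamard space with $\dim X\le2$ and let $A:X\to2^{X^*}$ be monotone with $A^{-1}(\mathbf0)\ne\emptyset$. Then every proximal sequence of $A$ with $\sum\lambda_n^2=\infty$ is $\Delta$-convergent.*

PROOF. Fix a zero $p$. Let $\gamma$ be the curve that runs through $[x_n,x_{n+1}]$ at constant speed during $[n,n+1]$. By Lemma 3.1, $d(p,x_n)$ decreases to some $R$, and $d(\gamma(t),x_{\lfloor t\rfloor})\to0$.

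Consider the points $w$ that are limits of points $w_i\in[p,x_{n_i}]$ with $n_i\to\infty$. Let $s_0$ be the supremum of $d(p,w)$ over all such $w$, and put $\rho=R-s_0\ge0$. For each $\delta>0$, there are then a point $w$ and an infinite set $N\subset\mathbb N$ such that
$$d(p,w)\le s_0,\qquad d(w,x_m)\le\rho+\delta\quad(m\in N).\tag{3.3}$$
Let $j=\min N$ and fix any $n\ge j$.

If $\rho=0$, letting $m\to\infty$ through $N$ in (3.1) gives $d(x_n,w)\le3\delta$. Since $\delta$ is arbitrary, the sequence is Cauchy and converges strongly.

Suppose now that $\rho>0$. Take $\delta<\rho/2$ and put $s=s_0+\delta$. By (3.1), there is an integer $k\ge n$ such that
$$d(p,\gamma(t))\ge R-\delta>s,\qquad d(x_n,\gamma(t))\le d(x_j,\gamma(t))+\delta\qquad(t\ge k).\tag{3.4}$$
Since $s>s_0$ and $d(\gamma(t),x_{\lfloor t\rfloor})\to0$, the restriction of $\gamma$ to $[k,\infty)$ satisfies the hypothesis of Proposition 3.3. We apply it with $Z=\{x_i:i\ge0\}$. There is $T>k$ such that, for each $m$, we can find $t_1,t_2\in[k,T]$ and a point
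$$y\in[x_m,\gamma(t_1)]\cap[x_n,\gamma(t_2)]\qquad\text{with }d(p,y)=s.$$
By (3.4), $d(y,\gamma(t))\ge\rho-2\delta$ for all $t\ge k$.

As $T$ does not depend on $m$, convexity and (3.1) give $d(\gamma(t_1),x_m)\le d(x_n,x_m)+\delta$ for all large $m$. For such $m\ge k$, we obtain
$$d(x_m,y)+\rho-2\delta\le d(x_m,\gamma(t_1))\le d(x_n,x_m)+\delta\le d(x_j,x_m)+2\delta.\tag{3.5}$$
Since $d(x_m,y)\ge\rho-2\delta$, it follows that
$$\liminf_{m\to\infty}d(x_n,x_m)\ge2\rho-5\delta\qquad(n\ge j).\tag{3.6}$$

Next take a large $m$ in $N$. By (3.3) and (3.5), $d(x_m,y)\le\rho+6\delta$. Thus $y$ and $w$ both lie within $s$ of $p$ and within $\rho+6\delta$ of $x_m$. The same holds for their midpoint $c$, and so $d(p,c)\ge R-\rho-6\delta=s-7\delta$. By (2.1),
$$\tfrac14d^2(y,w)\le s^2-d^2(p,c)\le14R\delta.$$
Hence $d(y,w)\le8\sqrt{R\delta}$. Since $y\in[x_n,\gamma(t_2)]$, the second inequality in (3.4) gives $d(x_n,y)\le d(x_j,y)+\delta$. Consequently,
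$$d(x_n,w)\le d(x_j,w)+\delta+2d(y,w)\le\rho+2\delta+16\sqrt{R\delta}\qquad(n\ge j).\tag{3.7}$$

Let $\delta\to0$. By (3.7), the whole sequence has asymptotic radius at most $\rho$. By (3.6), every subsequence has asymptotic radius at least $\rho$. The asymptotic center of the whole sequence is therefore the asymptotic center of every subsequence. □

**Corollary 3.5.** *Let $X$ be a complete $\mathbb R$-tree, or a locally compact Hadamard space of any dimension. Let $A$ be maximal monotone with $A^{-1}(\mathbf0)\neq\emptyset$. Then every proximal sequence of $A$ with $\sum\lambda_n^2=\infty$ converges strongly to a zero.*

PROOF. Keep the notation of the preceding proof. In a tree, for $0<s<R$, the point of $[p,\gamma(t)]$ at distance $s$ from $p$ is locally constant, hence constant, for large $t$. In the locally compact case, $(x_n)$ has a convergent subsequence. Either way $\rho=0$, and this case of the proof did not use the dimension. So $x_n\to x$ for some $x$. Since $\|x_n^*\|\to0$, passing to the limit in (2.3) gives $\langle w^*,\overrightarrow{wx}\rangle\le0$ for all $(w,w^*)\in\operatorname{gra}(A)$. By maximality, $\mathbf0\in Ax$. □

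## 4. Monotone operators with a prescribed trajectory

In Hilbert spaces, counterexamples to strong convergence come from orbits that travel ever more slowly along a noncompact spiral [2, 12, 13]. We use the same idea in a metric form. The condition below is a strict version of self-contractedness [9, 19]. For a realization of sufficiently regular self-contracted curves in Euclidean spaces as gradient curves, see [11].

A *polygonal path* $P$ is a concatenation of segments $I_k=[y_{k-1},y_k]$, $k\ge1$, of lengths $l_k>0$. Let $c:[0,L)\to X$, where $L=\sum l_k$, be its parametrization by arc length. A sequence *runs along* $P$ if it has the form $(c(s_n))$, where $(s_n)$ is nondecreasing, $s_n\to L$ and $s_n-s_{n-1}\to0$.

**Definition 4.1.** Let $p\in X$ and put $W_k=\{p\}\cup\bigcup_{l>k}I_l$. The pair $(P,p)$ is *admissible* if there are numbers $\kappa_k>0$ such that
$$\langle\overrightarrow{xz},\overrightarrow{zw}\rangle\ge\kappa_k\,d(x,z)\,d(z,w)\qquad(z\in I_k,\ x\in[y_{k-1},z],\ w\in W_k).\tag{4.1}$$

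The left side equals $\frac12(d^2(x,w)-d^2(x,z)-d^2(z,w))$. Hence (4.1) implies that $d(x,w)\ge\max\{d(x,z),d(z,w)\}$.

**Proposition 4.2.** *Let $(P,p)$ be admissible.*

(i) *For every $\Lambda>0$, there is a monotone operator $B$, with $\mathbb D(B)=P\cup\{p\}$ and $Bp=\{\mathbf0\}$, whose resolvents of order $\lambda\le\Lambda$ are defined on $P$ and map $P$ into itself. Every proximal sequence of $B$ with $x_0\in P$, $\lambda_n\le\Lambda$ and $\sum\lambda_n=\infty$ runs along $P$.*

(ii) *For every positive sequence $(\lambda_n)$ with $\sum\lambda_n=\infty$, there is a monotone operator with zero $p$ that has a proximal sequence with these step sizes running along $P$.*

PROOF. We may assume that $1\ge\kappa_1\ge\kappa_2\ge\cdots$. By (4.1), $d(\cdot,p)$ strictly decreases along $P$, so $p\notin P$.

(i) Choose $\sigma_k>0$ inductively so that
$$2\Lambda\sigma_k\le\kappa_kl_k\quad(k\ge1),\qquad2\sigma_k\le\kappa_k^2\sigma_{k-1}\quad(k\ge2).$$
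Let $f_k=\sigma_kd(\cdot,y_k)$ on $I_k$ and $f_k=+\infty$ elsewhere. Using Theorem 2.1, let $G_k\subset\operatorname{gra}(\partial f_k)$ consist of the pairs $(z,z^*)$ with
$$z=J_\lambda^{\partial f_k}x,\qquad z^*=[\lambda^{-1}\overrightarrow{zx}],\qquad0<\lambda\le\Lambda,$$
where either

(a) $x\in I_k$ and $d(x,y_k)\ge\lambda\sigma_k$; or

(b) $k\ge2$, $x\in I_{k-1}$ and $d(x,y_{k-1})<\lambda\sigma_{k-1}$.

We claim that every such pair satisfies
$$\langle z^*,\overrightarrow{zw}\rangle\le-\tfrac12\kappa_k\sigma_kd(z,w)\qquad(w\in W_k),\tag{4.2}$$
and that
$$\text{either }\ \|z^*\|\le\sigma_k/\kappa_k,\quad\text{or }\ z^*\in\partial f_{k-1}(z)\text{ and }\|z^*\|\le\sigma_{k-1}.\tag{4.3}$$

In case (a), $z$ is the point of $[x,y_k]$ at distance $\lambda\sigma_k$ from $x$. So $\|z^*\|=\sigma_k$, and (4.2) follows from (4.1).

In case (b), write $y=y_{k-1}$. The subgradient inequality tested at $y$, together with (4.1) for $I_{k-1}$, gives
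$$\lambda\sigma_kd(y,z)\ge\langle\overrightarrow{zx},\overrightarrow{zy}\rangle=d^2(y,z)+\langle\overrightarrow{xy},\overrightarrow{yz}\rangle\ge d(y,z)\big(d(y,z)+\kappa_kd(x,y)\big).$$
If $z\ne y$, this yields the first alternative in (4.3). If $z=y$, the second alternative holds, because for $v\in I_{k-1}$ we have
$$\langle z^*,\overrightarrow{yv}\rangle=\lambda^{-1}d(x,y)d(y,v)\le\sigma_{k-1}d(y,v).$$
In both cases $d(y,z)\le\lambda\sigma_k\le\kappa_kl_k/2$. In particular $z\ne y_k$, and testing the subgradient inequality at $y_k$ gives $d(x,z)\ge\lambda\sigma_k$.

For $w\in W_k$, we have $d(y,w)\ge\max\{l_k,d(z,w)\}$ by (4.1). Therefore
$$\begin{aligned}
\langle\overrightarrow{xz},\overrightarrow{zw}\rangle
&=\langle\overrightarrow{yz},\overrightarrow{zw}\rangle+\langle\overrightarrow{xy},\overrightarrow{yw}\rangle-\langle\overrightarrow{xy},\overrightarrow{yz}\rangle\\
&\ge\kappa_kd(y,z)d(z,w)+d(x,y)\big(\kappa_kd(y,w)-d(y,z)\big)\\
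&\ge\tfrac12\kappa_k\big(d(y,z)+d(x,y)\big)d(z,w)\\
&\ge\tfrac12\kappa_k\lambda\sigma_kd(z,w).
\end{aligned}$$
This is (4.2), and the claim is proved.

Let $\operatorname{gra}(B)=\{(p,\mathbf0)\}\cup\bigcup_kG_k$. Inequality (2.3) for $(p,\mathbf0)$ and any other pair follows from (4.2). Take $(z,z^*)\in G_k$ and $(w,w^*)\in G_l$ with $k\le l$. If both belong to $\operatorname{gra}(\partial f_k)$, then (2.3) holds by Theorem 2.1. Otherwise $l>k$, and (4.3) shows that, for some $j>k$,
$$\|w^*\|\le\sigma_j/\kappa_j\le\tfrac12\kappa_j\sigma_{j-1}\le\tfrac12\kappa_k\sigma_k.$$
Now (2.3) follows from (4.2). Thus $B$ is monotone.

Let $x\in I_k$ and $\lambda\le\Lambda$. Then either (a) holds for $k$ or (b) holds for $k+1$. In the first case, $J_\lambda^B$ advances $x$ by $\lambda\sigma_k$ within $I_k$. In the second, it advances $x$ into $I_{k+1}$ over an arc of length at most $2\Lambda\sigma_k$. Since $\sum\lambda_n=\infty$ and $\sigma_k\to0$, the proximal sequence runs along $P$.

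(ii) Split the positive integers into consecutive finite blocks $N_k$, so long that the numbers $\sigma_k=l_k/\sum_{n\in N_k}\lambda_n$ satisfy $\sigma_{k+1}\le\kappa_k\sigma_k$. Start at $x_0=y_0$ and, for $n\in N_k$, advance by $\lambda_n\sigma_k$ along $I_k$. Define $f_k$ as before. For $n\in N_k$ we have $x_n^*\in\partial f_k(x_n)$, $\|x_n^*\|=\sigma_k$ and
$$\langle x_n^*,\overrightarrow{x_nw}\rangle\le-\kappa_k\sigma_kd(x_n,w)\qquad(w\in W_k).$$
Hence the pairs $(x_n,x_n^*)$ and $(p,\mathbf0)$ form a monotone graph. The step lengths tend to zero by Lemma 3.1(i), so $(x_n)$ runs along $P$. □

As a first application, we show that the limit in Theorem 3.4 need not be a zero.

**Theorem 4.3.** *There are a two-dimensional Hadamard space, a maximal monotone operator $A$ on it with $A^{-1}(\mathbf0)\ne\emptyset$, and a proximal sequence of $A$ with $\lambda_n=1$ that $\Delta$-converges to a point outside $A^{-1}(\mathbf0)$. The convergence is not strong.*

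PROOF. Let $X$ be the Euclidean cone over $\mathbb R$, with apex $o$ and metric
$$d^2((r,\theta),(r',\theta'))=r^2+r'^2-2rr'\cos\min\{|\theta-\theta'|,\pi\}.$$
It is a Hadamard space [6, Theorem II.3.14]. As a countable union of closed planar sectors, it has dimension two. Put $p=(1,-\pi)$, $b=(1,-2\pi)$ and
$$y_k=(r_k,\theta_k),\qquad r_k=\prod_{j>k}\frac1{\cos^{2}(1/j)},\qquad\theta_k=\sum_{j=1}^k\frac1j.$$
Then $r_k$ decreases to $1$ and $\theta_k\to\infty$.

Since $r_k<r_{k-1}\cos(1/k)$, the unit tangent of $I_k$ has negative radial component and positive angular component at every point of $I_k$. Let $\kappa_k>0$ be a lower bound for their absolute values. Take $z\in I_k$ and $w\in W_k\setminus\{z\}$. Either $[z,w]$ passes through $o$, or $0<\theta(w)-\theta(z)<\pi$ and $r(w)\le r(z)$. In both cases the initial direction of $[z,w]$ has nonpositive radial component and nonnegative angular component. Its inner product with the tangent of $I_k$ is therefore at least $\kappa_k$, and (4.1) follows from (2.2).

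Let $B$ be given by Proposition 4.2(i) with $\Lambda=1$. For $w\in P\cup\{p,o\}$ we have $d(b,w)=1+d(o,w)$, and hence
$$\langle\overrightarrow{ob},\overrightarrow{pw}\rangle=1-d(o,w).\tag{4.4}$$
This is nonpositive on $P$, so $\operatorname{gra}(B)\cup\{(p,[\overrightarrow{ob}])\}$ is still monotone. Let $A$ be a maximal monotone extension of it.

The proximal sequence with $x_0=y_0$ and $\lambda_n=1$ runs along $P$. Thus $d(x_n,v)\to1+d(o,v)$ for every $v\in X$. The sequence therefore $\Delta$-converges to $o$, and does not converge strongly. By (4.4), the pairs $(p,[\overrightarrow{ob}])$ and $(o,\mathbf0)$ violate (2.3). Hence $\mathbf0\notin Ao$. □

## 5. Divergence in dimension three

We work in a product $Y\times\mathbb R$ and let the real coordinate oscillate. For admissibility, this oscillation must not increase the distance to later points of the path. We arrange that its contribution is cancelled exactly by the distance in $Y$. This calls for a surface containing a circle with prescribed chord lengths. We obtain it by Abel inversion, as in the classical design of rotationally symmetric lenses [17].

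**Lemma 5.1.** *There is a complete smooth surface $M$ of nonpositive curvature, given on $\mathbb R^2$ in polar coordinates $(u,\theta)$ by*
$$q(u^2)^2du^2+u^2d\theta^2,\qquad0<\inf q\le q\le1,$$
*such that the function $F(\psi)=d_M^2((4,0),(4,\psi))$ satisfies*
$$F(\psi)=F(\pi)-(\pi-\psi)^2\quad\text{on }[\pi/2,\pi],\qquad F'(\psi)\ge2\psi\quad\text{on }[0,\pi/2].\tag{5.1}$$

PROOF. Let $c=1/100$ and put
$$e(v)=(1+v)^{-1/2}-c\,(16-v)^{1/2}\qquad(0\le v\le3).$$
Then $e''>0$ and $-\frac12(1+v)^{-3/2}\le e'(v)<0$. Moreover, $0<e(3)<\frac12$ and $e'(3)<-\frac1{20}$, so the tangent at $v=3$ meets the axis before $v=13$. We can therefore extend $e$ to a smooth, convex, nonincreasing function on $[0,\infty)$ that vanishes on $[16,\infty)$. Define
$$Q(v)=\frac c2-\frac2\pi\int_0^\infty e'(v+s^2)\,ds,\qquad D=\frac1{Q(0)},\qquad q=DQ.$$

The function $q$ is smooth and nonincreasing, $q(0)=1$ and $q\ge Dc/2$. The resulting metric is the Euclidean metric plus $u^{-2}(q(u^2)^2-1)(u\,du)^2$, so it is smooth at the origin. It is complete, and its curvature is $2q'(u^2)/q(u^2)^3\le0$. Also,
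$$\frac\pi D=\frac{\pi c}2+\int_0^\infty\frac{|e'(v)|}{\sqrt v}\,dv\le\frac{\pi c}2+\frac{\sqrt3}2+\frac{e(3)}{\sqrt3}<\sqrt3,\tag{5.2}$$
where the integral was split at $v=3$.

The disk $u\le4$ is a geodesic ball, hence strictly convex. For $0<\psi\le\pi$, let $\ell(\psi)=\sqrt{F(\psi)}$ be the length of the chord from $(4,0)$ to $(4,\psi)$, and let $\alpha(\psi)$ be its angle with the circle. The function $\alpha$ is continuous and injective, so it increases from $0$ to $\pi/2$. The Clairaut constant $L=u^2\dot\theta=4\cos\alpha$ of the unit-speed chord therefore decreases from $4$ to $0$. The first variation formula gives $\ell'=L$.

Along the chord, $q(u^2)^2\dot u^2=1-L^2/u^2$. Since $e'$ vanishes on $[16,\infty)$, we get
$$\begin{aligned}
\ell&=2\int_L^4\frac{q(u^2)\,u\,du}{\sqrt{u^2-L^2}}=2\int_0^{\sqrt{16-L^2}}q(L^2+t^2)\,dt\\
&=D\Big(c\sqrt{16-L^2}-\frac4\pi\int_0^\infty\!\!\int_0^\infty e'(L^2+s^2+t^2)\,ds\,dt\Big)\\
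&=D\big(c\sqrt{16-L^2}+e(L^2)\big).
\end{aligned}$$

Define $\psi_0$ by $L(\psi_0)=\sqrt3$. On $[\psi_0,\pi]$ the last formula reads $\ell=D/\sqrt{1+L^2}$. Hence
$$F'=2\ell L=2\sqrt{D^2-F}$$
on this interval. This quantity is positive for $\psi<\pi$ and vanishes at $\pi$. Integration gives $\sqrt{D^2-F(\psi)}=\pi-\psi$. In particular, by (5.2), $\pi-\psi_0=\sqrt3D/2>\pi/2$. This proves the first part of (5.1).

Finally, $\ell$ is concave and $\ell(0)=0$. Thus $F'(\psi)/\psi=2\ell'(\psi)\,\ell(\psi)/\psi$ is nonincreasing. Its value at $\pi/2$ is $2$, which proves the second part. □

We now construct the space. Let $\Gamma$ be the metric graph with vertex set $\mathbb Z$ in which every even vertex is joined to every odd vertex by an edge of length $\pi/2$. For each edge, take a copy of the convex quadrant $0\le\theta\le\pi/2$ of $M$, and label its boundary rays by the ends of the edge. Let $Y$ be the length space obtained by identifying rays with the same label. Its points are the common origin $o$ and the pairs $(u,\xi)$ with $u>0$ and $\xi\in\Gamma$. For the rest of the section,
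$$X=Y\times\mathbb R,$$
with the Euclidean product metric.

**Lemma 5.2.** *The space $X$ is a separable Hadamard space of dimension three. Moreover,*
$$d_Y((u,\xi),(v,\xi'))=d_M\big((u,0),(v,d_\Gamma(\xi,\xi'))\big).\tag{5.3}$$

PROOF. Fix an even vertex $i$. The quadrants having a ray labelled $i$, glued along that ray, form a CAT(0) space $Y_i$ by Reshetnyak's theorem. Any two of them form an isometrically embedded half-plane of $M$, whose boundary is a geodesic. Thus the odd rays form a complete convex subset of $Y_i$. It is isometric to the tree $\mathcal T$ made of countably many rays with a common origin. The space $Y$ is obtained by gluing the $Y_i$ along $\mathcal T$, so it is CAT(0).

Since $q$ is bounded between positive constants, $X$ is bi-Lipschitz homeomorphic to $\mathcal T\times\mathcal T\times\mathbb R$. Hence it is complete, separable and of dimension three.

Any two points of $\Gamma$ lie on a cycle of four edges, and the quadrants over this cycle form a copy of $M$. A parity-preserving retraction of the vertex set onto the four vertices induces nonexpansive retractions of $\Gamma$ onto the cycle and of $Y$ onto this copy. This gives (5.3). □

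Let $h:\Gamma\to[0,\pi/2]$ be the distance to the set of even vertices. If $\xi$ and $\xi'$ lie on two edges with no common vertex, then
$$d_\Gamma(\xi,\xi')=\pi-|h(\xi)-h(\xi')|\ge\pi/2.\tag{5.4}$$
Let $\xi(t)$, $t\ge0$, be the unit-speed path through the vertices $0,1,2,\dots$ in turn. The function $\eta(t)=h(\xi(t))$ oscillates between $0$ and $\pi/2$ with slopes $\pm1$. Let $\xi(\infty)$ denote the vertex $-1$, and put $\eta(\infty)=\pi/2$ and
$$p=\big((4,\xi(\infty)),\eta(\infty)\big)\in X.$$

**Lemma 5.3.** *There is a polygonal path $P$, parametrized by*
$$\gamma(t)=\big((u(t),\xi(t)),\zeta(t)\big)\qquad(t\ge0),$$
*such that $(P,p)$ is admissible, $u\ge4$, and $u(t)\to4$ and $\zeta(t)-\eta(t)\to0$ as $t\to\infty$.*

PROOF. Throughout the proof, $0<t\le t'\le\infty$ and $\psi=d_\Gamma(\xi(t),\xi(t'))$. All derivatives with respect to $t$ are left derivatives.

*Step 1: the limiting curve.* The squared distance between two points of the curve $t\mapsto((4,\xi(t)),\eta(t))$ is
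$$G_0(t,t')=F(\psi)+(\eta(t)-\eta(t'))^2.$$
We claim that $\partial_tG_0\le0$. Let $k\pi/2<t\le(k+1)\pi/2$.

If $t'\le(k+2)\pi/2$, then $\xi(t')$ lies on the edge $\{k,k+1\}$ or on the next one. In this case $\psi=t'-t$ and $|\eta(t)-\eta(t')|\le\min\{\psi,\pi-\psi\}$. By (5.1),
$$\partial_tG_0\le-F'(\psi)+2\min\{\psi,\pi-\psi\}\le0.$$
If $t'>(k+2)\pi/2$, including $t'=\infty$, then $\xi(t')$ lies on an edge disjoint from $\{k,k+1\}$. By (5.1) and (5.4), $G_0(t,t')=F(\pi)$, so $\partial_tG_0=0$. This proves the claim. Note also that $\psi<\pi/2$ implies $\psi=t'-t$.

*Step 2: the polygon.* Let $\varepsilon(t)=a\exp(-Kt)$, where $K\ge2$ and $0<a\le1/(K+1)$ will be chosen below. On each interval $[k\pi/2,(k+1)\pi/2]$, the curve
$$t\mapsto\big((4+\varepsilon(t),\xi(t)),\eta(t)\big)$$
is a smooth regular arc in the product of one quadrant with $\mathbb R$. This product is convex both in $X$ and in the manifold $M\times\mathbb R$.

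Replace each arc by an inscribed geodesic polygon with the same endpoints. As the mesh tends to zero, the positions and tangent directions of the polygon converge uniformly to those of the arc. So, with a sufficiently fine mesh on each arc, the resulting path $P$ can be parametrized by the polar angle as in the statement, with
$$|u-4-\varepsilon|,\quad|\dot u+K\varepsilon|,\quad|\zeta-\eta|,\quad|\dot\zeta-\dot\eta|\ \le\ \varepsilon\tag{5.5}$$
at every $t$. In particular,
$$4\le u\le4+2a\le5,\qquad|\dot u|\le(K+1)a\le1,\qquad|\dot\zeta|\le2.$$
Set $u(\infty)=4$ and $\zeta(\infty)=\pi/2$, so that $\gamma(\infty)=p$.

*Step 3: strict decrease.* The function $H(u,v,\psi)=d_M^2((u,0),(v,\psi))$ is smooth, since squared distance is smooth on a Hadamard manifold. Put $G(t,t')=d^2(\gamma(t),\gamma(t'))$. By (5.3),
$$\partial_tG=H_u\,\dot u(t)+H_\psi\,\partial_t\psi+2(\zeta(t)-\zeta(t'))\dot\zeta(t),\tag{5.6}$$
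where the derivatives of $H$ are evaluated at $(u(t),u(t'),\psi)$. Below, $C$, $c_0$, $\delta$ and $\delta'$ are positive constants that depend only on $M$.

We have $H_\psi(u,v,0)=0$, $H_u(u,u,0)=0$ and $H_{\psi\psi}(4,4,0)=32$. Hence there is $\delta\in(0,1)$ such that
$$H_\psi\ge10\psi,\qquad|H_u|\le C(|u-v|+\psi)\qquad\text{on }[4,4+\delta]^2\times[0,\delta].$$
Chords meet the circle $u=4$ transversally, so $H_u(4,4,\psi)>0$ for $0<\psi\le\pi$. Hence there is $\delta'\le\delta$ such that
$$H_u\ge c_0\qquad\text{on }[4,4+\delta']^2\times[\delta,\pi].$$
We require $2a\le\delta'$.

Suppose that $\psi\ge\delta$. We have $|\partial_t\psi|\le1$ and $\varepsilon(t')\le\varepsilon(t)$. So, by (5.5), the sum of the last two terms in (5.6) differs from $\partial_tG_0$ by at most $C\varepsilon(t)$. By Step 1,
$$\partial_tG\le\big(C-c_0(K-1)\big)\varepsilon(t)\le-\varepsilon(t),$$
once $K$ is large enough. Fix such a $K$.

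Suppose that $\psi\le\delta$. Then $\psi=t'-t$, $|u(t)-u(t')|\le\psi$ and $|\zeta(t)-\zeta(t')|\le2\psi$. Thus
$$\partial_tG\le2C(K+1)a\,\psi-10\psi+8\psi\le-\psi,$$
once $a$ is small enough. Fix such an $a$. In both cases,
$$\partial_tG\le-\varepsilon(t)\psi/\pi.\tag{5.7}$$

*Step 4: admissibility.* The curve $\gamma$ is bounded and Lipschitz, and $\psi=t'-t$ whenever $\psi<\pi/2$. Hence $d(\gamma(t),\gamma(t'))$ is at most a constant multiple of $\psi$. By (5.7), each side $I_k=[y_{k-1},y_k]$ of $P$ admits $\kappa_k>0$ with the following property. For $w\in W_k$ and $z\in I_k\setminus\{y_{k-1}\}$, the left derivative of $d^2(\cdot,w)$ at $z$, with respect to arc length on $I_k$, is at most $-2\kappa_kd(z,w)$. By (2.1), for $x\in[y_{k-1},z]$,
$$d^2(x,w)\ge d^2(z,w)+2\kappa_kd(x,z)d(z,w)+d^2(x,z).$$
This is (4.1), which is trivial in the remaining case $z=y_{k-1}$. □

**Theorem 5.4.** *There are a separable three-dimensional Hadamard space $X$, a closed bounded set $P\subset X$, a point $p\in X$ and a nondegenerate geodesic segment $\Sigma\subset X$ with the following properties.*

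(i) *For every $\Lambda>0$, there is a maximal monotone operator $A$ with $\mathbf0\in Ap$ whose resolvents of order $\lambda\le\Lambda$ are defined on $P$ and map $P$ into itself. For all $x_0\in P$ and all step sizes $\lambda_n\in(0,\Lambda]$ with $\sum\lambda_n=\infty$, the set of $\Delta$-cluster points of the proximal sequence is $\Sigma$.*

(ii) *For every positive sequence $(\lambda_n)$ with $\sum\lambda_n=\infty$, bounded or not, there is a maximal monotone operator $A$ with $\mathbf0\in Ap$ that has a proximal sequence with these step sizes whose set of $\Delta$-cluster points is $\Sigma$.*

*In both cases the sequence is not $\Delta$-convergent, and $\Sigma\cap A^{-1}(\mathbf0)=\emptyset$.*

PROOF. Take $X$, $P$ and $p$ as above, and let $\Sigma=\{o\}\times[0,\pi/2]$. Let $A$ be a maximal monotone extension of the operator given by the corresponding part of Proposition 4.2. The proximal sequences in question run along $P$. Thus $x_n=\gamma(t_n)$ with $t_n\to\infty$, and the set of limit points of $(\zeta(t_n))$ is $[0,\pi/2]$.

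Let $r$ be the radius in $M$ of the circle $u=4$, and fix $(v,\tau)\in Y\times\mathbb R$. The point $v$ lies in the quadrant over some edge, and for large $t$ the point $\xi(t)$ lies on a disjoint edge. By (5.3), (5.4) and (2.2),
$$d^2(\gamma(t),(v,\tau))\ge r^2+d_Y^2(o,v)+(\zeta(t)-\tau)^2\qquad\text{for all large }t.\tag{5.8}$$
In particular, $\gamma(t)$ has no accumulation point as $t\to\infty$, so $P$ is closed. On the other hand,
$$d^2(\gamma(t),(o,\tau))-(\zeta(t)-\tau)^2\longrightarrow r^2\qquad(t\to\infty).\tag{5.9}$$

By (5.8) and (5.9), every subsequence of $(x_n)$ along which $\zeta(t_n)\to\tau_0$ is $\Delta$-convergent to $(o,\tau_0)$. Every subsequence has a further subsequence of this kind. Hence the set of $\Delta$-cluster points is exactly $\Sigma$.

Finally, (5.9) shows that $(d(x_n,(o,\tau)))$ does not converge for any $\tau$. By Lemma 3.1(i), no point $(o,\tau)$ is a zero of $A$. □

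**Remark 5.5.** Before the passage to a maximal extension, the operator $B$ used in part (i) has the closed domain $P\cup\{p\}$. It satisfies
$$\overline{\mathbb D(B)}\subset\mathbb D(J_\lambda^B)\qquad(0<\lambda\le\Lambda).$$
So the weaker range condition of Crandall and Liggett [8] does not imply $\Delta$-convergence. We do not claim this inclusion for the maximal extension, nor for all $\lambda>0$ at once.

In a Hilbert space, a bounded asymptotically regular orbit of a nonexpansive mapping converges weakly even if the domain is not convex (see [10]). For mappings with a fixed point, our arguments determine up to which dimension this holds in all Hadamard spaces.

**Corollary 5.6.** *Let $C$ be any subset of a Hadamard space of dimension at most two. Let $T:C\to C$ be nonexpansive with a fixed point, and suppose that $d(T^nx,T^{n+1}x)\to0$ for some $x\in C$. Then $(T^nx)$ is $\Delta$-convergent. This fails in dimension three, even for closed bounded $C$.*

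PROOF. Put $x_n=T^nx$. The distance from $x_n$ to a fixed point is nonincreasing. Since $d(x_{n+1},x_{m+1})\le d(x_n,x_m)$ and $d(x_m,x_{m+1})\to0$, condition (3.1) holds. The proof of Theorem 3.4 used no other properties of the sequence, so it applies. For the last assertion, take $C=P\cup\{p\}$ and $T=J_1$ from Theorem 5.4(i) with $\Lambda=1$. □
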